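\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\OO}{\mathrm{O}}

\title{Limits of Symmetrization for Equivariance\\ under Non-Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which reductive matrix groups allow arbitrary continuous functions to be symmetrized into continuous equivariant ones. The question arises from the proposal of \citet{nguyen} to extend symmetrization to such groups, and to the Lorentz group in particular. We prove that a symmetrization exists on every input space if and only if the image of the group in the output representation is amenable. Invariance is therefore always attainable, while equivariance is not. For the Lorentz group acting on tensors of order at most four, and for $\GL(n)$, $n\ge2$, acting on a matrix and three vectors, no symmetrization exists even though the input space is an entire vector space. The impossibility covers every operator of bounded sensitivity that leaves equivariant functions unchanged, whether or not it is linear or built from group elements.
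\end{abstract}

\section{Introduction}

Symmetrization obtains equivariance to a group $G$ without constraining the architecture. A base function $\phi:\X\to\Y$ is replaced by
\begin{equation}\label{eq:sym}
\Phi(x)=\mathbb{E}_{h}\,[\,h\cdot\phi(h^{-1}\cdot x)\,],
\end{equation}
where the distribution of $h\in G$ depends equivariantly on $x$ \citep{puny,kaba,kim,cornish}. For compact $G$, averaging over the whole group preserves continuity and leaves equivariant functions unchanged. The impossibility results of \citet{dym} show that canonicalization and unweighted frames can fail to preserve continuity, and their weighted frames repair this.

For non-compact $G$ it is unclear whether any such operator exists. An equivariant distribution on $G$ cannot exist at an input with non-compact stabilizer. However, \citet{nguyen} showed that $h$ need not belong to $G$ for \eqref{eq:sym} to be equivariant, and used this to propose symmetrization for reductive groups, including $\OO(1,3)$, $\SL(n)$ and $\GL(n)$. Their universality theorem still assumes an equivariant distribution on $G$ that the model can approximate. Later work constructs frames and canonicalizations for non-compact groups \citep{lin,shumaylov,spinner}, or applies Weyl's unitary trick to polynomial and holomorphic predictors \citep{zhou}. Since polynomials can be symmetrized under every reductive group, one may hope that a sufficiently flexible replacement for \eqref{eq:sym} handles all continuous functions.

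We show that this is false, and identify exactly the output representations for which it holds on all input spaces. Our idea is that, under a non-compact group, continuity and equivariance can force one component of a function to be a difference quotient of another. The supremum norm on equivariant functions then contains the Lipschitz norm in two variables. By a theorem of \citet{kislyakov}, in the discrete form of \citet{naor}, this norm cannot be obtained as a quotient of a supremum norm. Applying this to the Lorentz group is the hardest step. It requires constructing non-polynomial equivariant maps that remain continuous at all degenerate inputs.

\section{Existence of Symmetrization}

\paragraph{Problem Definition}
Let $G$ be a reductive group, meaning a finite-index subgroup of the real points of a reductive algebraic group. Representations are real, finite-dimensional and algebraic. We fix a Cartan decomposition $G=K\exp\mathfrak p$ and inner products in which the compact group $K$ acts orthogonally and $\mathfrak p$ acts symmetrically \citep{mostow}. An \emph{input space} $\X$ is a closed invariant subset of a representation, and the output space $\Y$ is a representation. Let $C(\X,\Y)$ be the space of continuous maps, with the seminorms $\|\phi\|_\K=\max_{\K}|\phi|$ for compact $\K\subset\X$. Let $C_G$ be its subspace of equivariant maps.

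\begin{definition}\label{def:sym}
A \emph{symmetrization} is a map $S:C(\X,\Y)\to C_G$, possibly nonlinear, such that:
\begin{enumerate}
\item $SF=F$ for every $F\in C_G$ (consistency);
\item for every compact $\K$ there are a compact $\K'$ and $\eta,M>0$ such that $\|\phi-\phi'\|_{\K'}\le\eta$ implies $\|S\phi-S\phi'\|_{\K}\le M$ (bounded sensitivity).
\end{enumerate}
\end{definition}

This includes the bounded, continuity-preserving projections of \citet{dym}, and all uniformly continuous retractions onto $C_G$.

The model of \citet{nguyen} need not be consistent, since its $h$ may leave $G$. To cover it, we call any continuous linear map $T:C(\Omega,\R^k)\to C_G$ a \emph{linear wrapper}, where $\Omega$ is any closed subset of a Euclidean space. For example, \eqref{eq:sym} is a linear wrapper on Lorentz tensors if $h$ is a fixed continuous matrix-valued function of $x$ and of compactly supported noise, equivariant in $x$, and $h^{-1}$ is replaced by the Minkowski adjoint as in their implementation.

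\begin{definition}\label{def:obs}
The pair $(\X,\Y)$ is \emph{obstructed} if both of the following hold.
\begin{enumerate}
\item[(a)] No symmetrization exists.
\item[(b)] For every linear wrapper $T$ there are a compact $\Omega_0\subset\Omega$ and a dense $G_\delta$ set of targets $F\in C_G$ for which $T\phi_j\to F$ forces $\|\phi_j\|_{\Omega_0}\to\infty$. In particular, $T$ is not onto.
\end{enumerate}
\end{definition}

\paragraph{Amenability Dichotomy}
The image of $G$ in $\GL(\Y)$ is amenable exactly when no subalgebra of $\mathfrak g$ isomorphic to $\mathfrak{sl}_2(\R)$ acts non-trivially on $\Y$. We use the condition in this form. It decides the problem (proof in \ref{app:dich}):

\begin{theorem}\label{thm:dich}
If the image of $G$ in $\GL(\Y)$ is amenable, every input space admits a linear symmetrization. Otherwise, there is a semialgebraic input space $\X\subset\Y^{10}$ such that $(\X,\Y)$ is obstructed.
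\end{theorem}

In particular, $G$ admits symmetrization for all inputs and outputs if and only if $G$ is amenable. For the Lorentz group with four-vector output, Theorem~\ref{thm:dich} gives an obstructed problem whose input is ten four-vectors subject to invariant constraints.

\paragraph{Discussion on Generality}
The positive case includes invariant outputs for every reductive group, outputs that transform by a character such as $\det g$, and all outputs for products of compact groups and scaling groups. A linear symmetrization is continuous and onto, so it maps any universal class of base functions to a universal class of equivariant functions. No distribution on $G$ has to be assumed, and no input has to be excluded.

For invariant outputs the operator averages $\phi$ over the points of least norm in $\overline{G\cdot x}$. This case follows directly from the theory of minimal vectors \citep{kempf,richardson,heinzner}. We reduce the other amenable cases to it by adding a coordinate that transforms by the inverse character, a device used by \citet{king}. The main contribution of this paper is the negative direction.

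\section{Obstructions on Vector Spaces}

The input space in Theorem~\ref{thm:dich} is designed to cause the obstruction. We now show that it also occurs with unconstrained inputs, for the non-compact groups $\GL(n)$, $\SL(n)$ and $\OO(1,3)$ listed by \citet{nguyen}.

\paragraph{General and Special Linear Groups}
Here one matrix and three vectors suffice (proof in \ref{app:gl}):

\begin{theorem}\label{thm:gl}
Let $G=\GL(n)$ with $n\ge2$, or $G=\SL(n)$ with $n\ge3$. Let $\X=\R^{n\times n}\times\R^{n\times3}$ with $g\cdot(A,V)=(gAg^{-1},gV)$, and let $\Y=\R^n$. Then $(\X,\Y)$ is obstructed.
\end{theorem}

For $\GL(n)$ and $A$ with simple real spectrum, each coordinate of the output in an eigenbasis depends only on the same coordinate of the three vectors. When two eigenvectors approach each other, returning to the standard basis produces difference quotients.

\paragraph{Lorentz Group}
Let $T_j=(\R^{1,3})^{\otimes j}$ be the space of tensors of order $j$. Our main example is the following (proof in \ref{app:lor}):

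\begin{theorem}\label{thm:lor}
Let $\mathrm{SO}^+(1,3)\subset G\subset\OO(1,3)$, $\X=T_4\times T_4\times T_3\times T_3$ and $\Y=T_2$. Then $(\X,\Y)$ is obstructed.
\end{theorem}

The proof of Theorem~\ref{thm:gl} uses two independent commuting scalings, which the Lorentz group does not have. We use the sphere of null directions instead. One input defines a quartic on this sphere. The output divided by the quartic is a meromorphic differential, and the residue theorem gives a four-term functional equation. At certain degenerate inputs, a second tensor fixes the shape of the four roots, and thin shapes produce difference quotients. We then show that a large family of solutions of the equation extends to continuous equivariant maps on all of $\X$.

\paragraph{Conclusion}
We showed that amenability of the output action is the exact condition for symmetrization on all input spaces. Our negative results require continuity at every input, including degenerate ones. They do not exclude methods restricted to generic inputs, approximation by base functions of unbounded size, or a wrapper retrained for each target. We do not decide the case of unconstrained lists of four-vectors, nor whether $\mathrm{SO}(1,2)$ has an obstructed pair whose input space is a vector space.

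\appendix
\section{Proofs}

\subsection{A Criterion for Obstruction}

We first state the two published results on which the proofs rest. Let $\Gamma_N=\{0,\dots,N\}^2$. Let $\mathcal L_N$ be the space of real functions on $\Gamma_N$ modulo constants, normed by the Lipschitz constant. Its dual is the space of signed measures of total mass zero with the earthmover norm.

\begin{fact}[{\citealp[Theorem 1.1]{naor}}]\label{f:ns}
Every embedding into $L_1$ of the probability measures on $\Gamma_N$, with the earthmover distance, has distortion at least $c\sqrt{\log N}$ for an absolute constant $c>0$.
\end{fact}

\begin{fact}[{\citealp{richardson}; \citealp[Theorem 1.1]{heinzner}}]\label{f:kn}
Let $Z$ be a Euclidean space and $H=K\exp\mathfrak p\subset\GL(Z)$ a group, with $K$ a compact group of orthogonal matrices and $\mathfrak p$ a space of symmetric matrices. The points of least norm in $\overline{H\cdot z}$ form a single $K$-orbit $M(z)$, and $M:Z\to Z/K$ is continuous. If $M(z)=\{0\}$, then a one-parameter group of semisimple elements of $H$ drives $z$ to $0$.
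\end{fact}

All three obstructions follow from the next lemma. The linearization in its proof is the method of \citet{lind}, in its form with invariant means \citep[Chapter~7]{bl}.

\begin{lemma}\label{lem:crit}
Suppose that there are linear maps $R_N:C_G\to\mathcal L_N$, $N\ge1$, with the following properties.
\begin{enumerate}
\item[(G1)] There are a compact $\K_0$ and a constant $C_0$ such that $\|R_NF\|\le C_0\|F\|_{\K_0}$ for all $N$ and $F$.
\item[(G2)] For every compact $\K$ there is a constant $C_\K$ such that, for all $N$ and all $\psi\in\mathcal L_N$ with $\|\psi\|\le1$, some $F\in C_G$ satisfies $\|F\|_\K\le C_\K$ and $\|R_NF-\psi\|\le\frac12$.
\end{enumerate}
Then $(\X,\Y)$ is obstructed.
\end{lemma}

\begin{proof}
Let $\Omega_0$ be compact and $r>0$. We first observe:
\begin{quote}
$(*)$ There are no uniformly bounded linear maps $J_N:C(\Omega_0,\R^k)\to\mathcal L_N$ such that every $\psi$ with $\|\psi\|\le1$ is within $\frac34$ of the image of the ball of radius $r$.
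\end{quote}
Otherwise, choosing $\psi$ to norm a given $\mu\in\mathcal L_N^*$ gives $\|J_N^*\mu\|\ge\|\mu\|/(4r)$. The dual of $C(\Omega_0,\R^k)$ is isomorphic to the space of measures on $\Omega_0\times\{1,\dots,k\}$, whose finite-dimensional subspaces embed isometrically in $L_1$. This contradicts Fact~\ref{f:ns}.

(b) Let $T$ be a linear wrapper. By continuity, $\|T\phi\|_{\K_0}\le C\|\phi\|_{\Omega_0}$ for some compact $\Omega_0$. By Tietze's theorem, the maps $R_NT$ define uniformly bounded operators on $C(\Omega_0,\R^k)$. Let $D$ be the closure of $\{T\phi:\|\phi\|_{\Omega_0}\le1\}$. It is convex and symmetric, so if it had an interior point it would contain a set $\{\|F\|_\K\le c\}$ with $c>0$. Then (G2) would contradict $(*)$. Hence $D$ is nowhere dense in the Fr\'echet space $C_G$, and the complement of $\bigcup_j jD$ is the required set of targets.

(a) Let $S$ be a symmetrization, take $\K',\eta,M$ for $\K_0$, and put $H=R_NS$. Dividing a segment into short steps gives
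\[
\|H(\phi+\phi')-H(\phi)\|\le C_0M\,(1+\|\phi'\|_{\K'}/\eta).
\]
Take translation-invariant means $\mathfrak m_\phi$ and $\mathfrak m_F$ on the abelian groups $C(\X,\Y)$ and $C_G$. They apply to bounded functions with values in the finite-dimensional space $\mathcal L_N$. Define
\[
J_N\phi'=\mathfrak m_\phi\,\mathfrak m_F\,[H(\phi+F+\phi')-H(\phi+F)].
\]
Invariance of $\mathfrak m_\phi$ makes $J_N$ additive. Applying the bound above to $j\phi'$ with $j\to\infty$ gives $\|J_N\phi'\|\le(C_0M/\eta)\|\phi'\|_{\K'}$. Thus the $J_N$ are uniformly bounded linear maps on $C(\K',\Y)$.

For fixed $\phi$, the function $\Delta(F)=H(\phi+F)-H(F)$ is bounded. If $\phi'\in C_G$, consistency shows that the bracket equals $R_N\phi'+\Delta(F+\phi')-\Delta(F)$. Invariance of $\mathfrak m_F$ gives $J_N=R_N$ on $C_G$. Now (G2) for $\K'$ contradicts $(*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

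\subsubsection{The Amenable Case}

Every non-compact simple ideal of $\mathfrak g$ contains $\mathfrak{sl}_2(\R)$, so it acts trivially on $\Y$. Hence $\mathfrak p$ acts on $\Y$ by commuting symmetric matrices, whose exponentials form a group. The preimage of this group in $G$ is $G_1=K_1\exp\mathfrak p$, where $K_1$ is the kernel of $K$ on $\Y$. The group $K$ normalizes $G_1$, and $G=KG_1$. If $S_1$ is a linear symmetrization for $G_1$, then
\[
S\phi(x)=\int_K k\cdot(S_1\phi)(k^{-1}x)\,dk
\]
is one for $G$. The space $\Y$ is a sum of lines on which $G_1$ acts by positive characters. It thus suffices to construct $S_1$ for one line, with character $\chi$.

Let $G_1$ act on $\X\times\R$ by $g(x,t)=(gx,t/\chi(g))$. By Fact~\ref{f:kn},
\[
\nu(x,t)=\inf_{g\in G_1}\big(|gx|^2+t^2/\chi(g)^2\big)
\]
is continuous and invariant. It is concave and non-decreasing in $t^2$. Suppose it is bounded in $t$ for some $x$. Then there are $g_j$ with $\chi(g_j)\to\infty$ and $g_jx\to x'$. Thus $g_j(x,t)\to(x',0)$ for all $t$, and $\nu(x,\cdot)$ is constant. Consequently, on $[0,\infty)$ the function $\nu(x,\cdot)$ is either constant, or unbounded and strictly increasing.

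Put $t(x)=\infty$ in the first case. In the second, define $t(x)>0$ by $\nu(x,t(x))=\nu(x,0)+1$. The conditions $t(x)>t_0$ and $t(x)<t_0$ are strict inequalities between $\nu(x,t_0)$ and $\nu(x,0)+1$, so $1/t(x)$ is continuous. Also $t(gx)=t(x)/\chi(g)$. Define
\[
S_1\phi(x)=\frac1{t(x)}\,\mathbb E_{(x',\tau)\in M(x,t(x))}\,[\tau\,\phi(x')],
\]
using the invariant probability measure on the $K_1$-orbit $M(x,t(x))$. Put $S_1\phi(x)=0$ if $t(x)=\infty$.

The function $S_1\phi$ is equivariant, and it is continuous where $t<\infty$ by Fact~\ref{f:kn}. Every point in the average has $|x'|^2+\tau^2\le|x|^2+1$. This gives continuity where $t=\infty$, and bounded sensitivity.

If $F$ is continuous and equivariant, then $tF(x)$ is a continuous invariant, so $\tau F(x')=tF(x)$ on $M(x,t)$. Hence $S_1F(x)=F(x)$ when $t(x)<\infty$. When $t(x)=\infty$, the sets $M(x,t)$ stay bounded as $t\to\infty$, so $F(x)=0=S_1F(x)$. \qed

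\subsubsection{The Non-Amenable Case}

Let $\mathcal P$ be the ten-dimensional space of polynomials of degree at most three on $\R^2$. For $s\in[0,1]^2$, a unit vector $v$ and $r\in[0,2]$, define functionals on smooth functions by
\[
\delta_s(h)=h(s),\qquad \delta_{s,v,r}(h)=\int_0^1\partial_vh(s+\tau rv)\,d\tau .
\]
They satisfy $\delta_{s+rv}-\delta_s=r\,\delta_{s,v,r}$. Let $E_{s,v,r}\subset\mathcal P^*$ be the plane spanned by $\delta_s$ and $\delta_{s,v,r}$. The input space is
\[
\X=\bigcup_{s,v,r}\Y\otimes E_{s,v,r}=\{y\otimes\delta_s+y'\otimes\delta_{s,v,r}\}\subset\Y\otimes\mathcal P^*,
\]
where $G$ acts on the factor $\Y$. This set is invariant and semialgebraic. Evaluating on the polynomials $1$ and $\langle v,\cdot-s\rangle$ recovers $y$ and $y'$, so the parametrization by $(y,y',s,v,r)$ is proper. Therefore $\X$ is closed and the parametrization is a quotient map.

\emph{Property (G1).} There is a homomorphism $\SL(2)\to G$ under which $\Y$ has a non-trivial irreducible summand. Identify this summand with the polynomials in $\xi$ of degree at most $k$, where $k\ge1$. The group then contains the transformations $y(\xi)\mapsto\epsilon^{-k/2}y(\tau+\epsilon\xi)$ for $\epsilon>0$ and $\tau\in\R$.

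Given $F\in C_G$, let $F_0$ be its component in this summand. For $a$ in one of the planes, put $e(a)=F_0(1\otimes a)(0)$. Taking $\tau=0$ shows that $e$ is positively homogeneous of degree one. For $a,b$ in the same plane, equivariance and continuity give
\[
\epsilon^{-k/2}F_0\big(\epsilon^{k/2}(1\otimes a+\xi\otimes b)\big)(\tau)
=F_0\big(1\otimes(a+\tau b)+\epsilon\xi\otimes b\big)(0)\longrightarrow e(a+\tau b)
\]
as $\epsilon\to0$. Thus $\tau\mapsto e(a+\tau b)$ is a polynomial of degree at most $k$. It grows at most linearly, so it is affine. Hence $e$ is linear on each plane, and
\[
e(\delta_{s+rv})-e(\delta_s)=r\,e(\delta_{s,v,r}).
\]
Therefore $R_NF(s)=Ne(\delta_{s/N})$ satisfies (G1), with $\K_0$ the set of all $1\otimes\delta_{s,v,r}$.

\emph{Property (G2).} For smooth $h$, put
\[
F_h(y\otimes\delta_s+y'\otimes\delta_{s,v,r})=\delta_s(h)\,y+\delta_{s,v,r}(h)\,y'.
\]
This is well defined if, for any two parameter triples, some element of $\mathcal P$ agrees with $h$ on all four functionals. These impose at most four conditions on values and directional derivatives. If both triples have $r=0$ and the same $s$, take the first-order Taylor polynomial. Otherwise, choose a linear function that separates the points and annihilates none of the directions, and use cubic Hermite interpolation in that variable.

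Thus $F_h\in C_G$ and $R_NF_h(s)=Nh(s/N)$. Given $\psi$ with $\psi(0)=0$, extend $s/N\mapsto\psi(s)/N$ to a $1$-Lipschitz function on $\R^2$, and let $h$ be a sufficiently fine mollification. Then $\|R_NF_h-\psi\|\le\frac12$. Since $|\nabla h|\le1$ and $|h|\le2$ on $[0,1]^2$, we have $|F_h(x)|\le C|x|$ with $C$ independent of $N$ and $\psi$. Lemma~\ref{lem:crit} applies. \qed

\subsection{Proof of Theorem~\ref{thm:gl}}\label{app:gl}

\emph{Property (G1).} Let
\[
A_N=\begin{pmatrix}0&0\\1&1/N\end{pmatrix}\oplus\mathrm{diag}(3,\dots,n).
\]
The left eigenvectors for $0$ and $1/N$ are $\eta_1=e_1^\top$ and $\eta_2=e_1^\top+e_2^\top/N$. Let $v_1,v_2$ be the dual right eigenvectors. Let $V(b,b')$ have first two rows $b,b'\in\R^3$ and all other rows zero.

Consider the matrix that multiplies $v_2$ by $t>0$ and fixes the other eigenvectors. For $\SL(n)$, let it also divide $e_3$ by $t$. It fixes $A_N$ and $\eta_1$. Letting $t\to0$ shows that, for $F\in C_G$ and $V=V(b,b')$, the number $\eta_1F(A_N,V)$ depends only on $\eta_1V$. The same holds for the index $2$. Write $\eta_iF(A_N,V)=k_i(\eta_iV)$. The second coordinate of $F(A_N,V(b,b'))$ is then $N(k_2(b+b'/N)-k_1(b))$, so
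\[
N\big(k_2(b+b'/N)-k_2(b)\big)=e_2^\top\big(F(A_N,V(b,b'))-F(A_N,V(b,0))\big).
\]
Put $R_NF(s)=Nk_2(1,s/N)$. For adjacent $s,s'\in\Gamma_N$, take $b=(1,s/N)$ and $b'=(0,s'-s)$. The inputs on the right lie in a fixed compact set, which proves (G1).

\emph{Property (G2).} Given $\psi$ with $\psi(0)=0$, extend $s/N\mapsto\psi(s)/N$ to a function $h$ supported in $[-1,2]^2$ whose Lipschitz constant is bounded by an absolute constant. Put $k(b_0,\bar b)=b_0h(\bar b/b_0)$, and $k=0$ for $b_0=0$. Then $k$ is $L$-Lipschitz for an absolute constant $L$, and $k(tb)=tk(b)$ for all real $t$.

If the characteristic polynomial of $A$ is close to that of $A_N$, then $A$ has simple real spectrum. Let $\eta_i,v_i$, with $\eta_iv_i=1$, now be left and right eigenvectors for its two smallest eigenvalues. Put
\[
F_0(A,V)=k(\eta_1V)\,v_1+k(\eta_2V)\,v_2 .
\]
This does not depend on the scaling of the eigenvectors, and it is continuous and equivariant.

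Suppose that $(A,V)\in\K$ and that $A$ has exactly the spectrum of $A_N$. The spectral projector $\Pi$ onto $E=\mathrm{span}(v_1,v_2)$ is a polynomial in $A$ with coefficients bounded independently of $N$. Rescale the restrictions $\eta_i|_E$ to unit covectors at an angle of at most $\pi/2$. Then
\[
|\eta_1F_0|\le L|\Pi V|,\qquad |(\eta_1-\eta_2)F_0|\le L\,|\eta_1-\eta_2|\,|\Pi V| .
\]
The angle between $\eta_1$ and $\eta_1-\eta_2$ lies in $[\pi/4,\pi/2]$. Hence $|F_0|\le C_\K$, independently of $N$ and $\psi$.

Multiply $F_0$ by a continuous cutoff in the characteristic polynomial, with values in $[0,1]$ and equal to $1$ at that of $A_N$, and extend by zero. If the support of the cutoff is small enough, compactness shows that the product $F\in C_G$ has $\|F\|_\K\le C_\K+1$. Also $R_NF=\psi$. Lemma~\ref{lem:crit} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lor}}\label{app:lor}

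\subsubsection{Coordinates}

Identify $\mathrm{SO}^+(1,3)$ with the group of M\"obius maps $\gamma$ of the sphere of null directions $\CC\cup\{\infty\}$. We use the following standard representations.
\begin{center}
\begin{tabular}{lll}
\toprule
Space & Elements & Pullback\\
\midrule
$\Y_0$ & complex polynomials $y(w)$ of degree $\le2$ & $\gamma^*y=(y\circ\gamma)/\gamma'$\\
$\mathcal Q$ & complex polynomials $q(w)$ of degree $\le4$ & $\gamma^*q=(q\circ\gamma)/\gamma'^2$\\
$\Hh_n$ & real-valued $p$ of degree $\le n$ in each of $w,\bar w$ & $\gamma^*p=(p\circ\gamma)/|\gamma'|^n$\\
\bottomrule
\end{tabular}
\end{center}
The group $\OO(1,3)$ is generated by these maps, a spatial reflection $\kappa$, and $-I$. The reflection acts on all the spaces by $p(w)\mapsto\overline{p(\bar w)}$. The element $-I$ acts by $(-1)^n$ on $\Hh_n$ and trivially on $\Y_0$ and $\mathcal Q$.

The space $\Y_0$ is the adjoint representation, $\mathcal Q$ is a quotient of $\Y_0\otimes\Y_0$, and $\Hh_n$ consists of the restrictions of forms of degree $n$ to the light cone. They are therefore direct summands of $T_2$, $T_4$ and $T_n$. Properties (G1) and (G2) pass from summands to sums by composing with inclusions and projections. We may thus take the output space $\Y_0$ and inputs
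\[
x=(q,p,u)\in\X_0=\mathcal Q\times\Hh_4\times\Hh_3^2,
\]
regarding $u$ as $\R^2$-valued. We prove (G1) for $\mathrm{SO}^+(1,3)$ and (G2) for $\OO(1,3)$, which covers all intermediate groups.

Write $p_{[j]}$ for the homogeneous part of total degree $j$. An element of $\Hh_n$ vanishes to order at least $j$ at $\infty$ exactly when its total degree is at most $2n-j$. A nonzero $q$ has a root of multiplicity $4-\deg q$ at $\infty$. The expression $y\,dw/q$ transforms as a differential, so M\"obius maps preserve its residues.

Let $\Sigma$ be the set of inputs with $q=w^3+sw+r$ for some $s,r\in\CC$. For a simple root $\zeta$ of any $q$, there is a unique M\"obius map $\gamma_\zeta$ with $\gamma_\zeta(\infty)=\zeta$ and $\gamma_\zeta^*x\in\Sigma$. Indeed, once $\zeta$ is moved to $\infty$, a unique affine map makes the cubic monic and centered. We call $x^\zeta=\gamma_\zeta^*x$ the \emph{normal form} of $x$ at $\zeta$. It is continuous in $(x,\zeta)$ and unchanged when $x$ and $\zeta$ are moved together. Its coefficients $s,r$ are constant multiples of the two classical invariants of the quartic $q$, so they do not depend on $\zeta$.

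For finite $\zeta$, put $a_\zeta(z)=\zeta+q'z$, with all derivatives of $q$ taken at $\zeta$. Then
\begin{equation}\label{eq:frame}
a_\zeta^*q=z+\frac{q''}{2}z^2+\frac{q'q'''}{6}z^3+\frac{q'^2q''''}{24}z^4,
\qquad \gamma_\zeta(w)=a_\zeta\Big(\frac1{w-q''/6}\Big).
\end{equation}
If $q$, $\zeta$ and $x^\zeta$ stay bounded, so does $a_\zeta^*p=p(\zeta+q'z)/|q'|^4$. Hence
\begin{equation}\label{eq:taylor}
|\nabla^jp(\zeta)|\le C\,|q'(\zeta)|^{4-j},\qquad 0\le j\le3 .
\end{equation}

Given distinct points $z_1=\infty,z_2,z_3,z_4$, let $\sigma_1=\mathrm{id}$. For $i>1$, let $\sigma_i$ be the M\"obius involution that exchanges $z_1$ with $z_i$ and exchanges the other two points. We also write $\sigma_i$ for the permutation of indices. These maps fix every quartic with these four roots: in a coordinate where $\sigma_i(w)=-w$, the quartic is even. It follows that, if $x\in\Sigma$ has roots $\zeta_i=dz_i$ with $d>0$, then $\gamma_{\zeta_i}(w)=d\,\sigma_i(w/d)$ and
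\begin{equation}\label{eq:rescale}
p^{\zeta_i}(d\,\cdot)=\sigma_i^*\big(p(d\,\cdot)\big),\qquad u^{\zeta_i}(d\,\cdot)=\sigma_i^*\big(u(d\,\cdot)\big).
\end{equation}

\subsubsection{The Four-Term Equation and Property (G1)}

Let $z_2,z_3,z_4$ form a non-degenerate triangle with circumcenter $o$ and circumradius $\varrho$. Put $n_1=(|w-o|^2-\varrho^2)/(2\varrho)$. For $j>1$, let $n_j$ be the signed distance from the side opposite $z_j$, positive inside, and let $l_j$ be its linear part. The forms $l_2,l_3,l_4$ satisfy a linear relation with positive coefficients. Put $P_\circ=n_1n_2n_3n_4\in\Hh_4$ and $m_j=P_\circ/n_j\in\Hh_3$. Then
\begin{equation}\label{eq:lead}
(P_\circ)_{[5]}=\frac{|w|^2}{2\varrho}\,l_2l_3l_4,\qquad
\Big(\sum_jt_jm_j\Big)_{[4]}=\frac{|w|^2}{2\varrho}\,(t_2l_3l_4+t_3l_2l_4+t_4l_2l_3).
\end{equation}

\begin{lemma}\label{lem:tri}
We have $\sigma_i^*P_\circ=P_\circ$ and $\sigma_i^*m_j=m_{\sigma_i(j)}$. The elements of $\Hh_4$ that vanish to order at least three at all four points $z_j$ are the multiples of $P_\circ$. The elements of $\Hh_3$ that vanish to order at least two there are the linear combinations of the $m_j$.
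\end{lemma}

\begin{proof}
The function $n_j$ is the unique element of $\Hh_1$ that vanishes at the three points other than $z_j$, is positive at $z_j$, and has unit gradient on its zero set. Pullback preserves these properties, so $\sigma_i^*n_j=n_{\sigma_i(j)}$. The stated vanishing of $P_\circ$ and $m_j$ is clear.

Suppose $P\in\Hh_4$ vanishes to order three at all four points. On the line through any side, it has degree at most five and two triple zeros, so it vanishes. Thus $P=n_2n_3n_4\,n$ with $n\in\Hh_1$. The factor $n$ vanishes at $z_2,z_3,z_4$, so it is a multiple of $n_1$.

Suppose $U\in\Hh_3$ vanishes to order two at all four points. On the line $n_j=0$, $j>1$, it has degree at most four and two double zeros, so it is a multiple of $m_j$ there. The other $m_i$ vanish on this line. After subtracting these three multiples, $U$ is divisible by $m_1=n_2n_3n_4$, with constant quotient.
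\end{proof}

For each $N$, fix a \emph{reference triangle}. It is isosceles and symmetric in the real axis, with centroid $0$, circumradius $\frac12$, and angle $\delta$ at its apex $z_4$, where $2\sin(\delta/2)=1/N$. Then $l_2+l_3=-l_4/N$. For $a,b,c\in\R^2$ define
\[
p_\circ=|w|^2l_2l_3l_4,\qquad u(a,b,c)=|w|^2(a\,l_3l_4+b\,l_2l_4+c\,l_2l_3),\qquad x(a,b,c)=(w^3,p_\circ,u(a,b,c)).
\]
The quadratic factor of $u(a,b,c)$ equals $-c\,l_2^2+(b-a-c/N)\,l_2l_4-(a/N)\,l_4^2$. The angle between $l_2$ and $l_4$ lies in $[\pi/2,2\pi/3]$. So, with constants independent of $N$,
\begin{equation}\label{eq:norm}
|u(a,b,c)|\asymp|a|/N+|b-a|+|c| .
\end{equation}

\begin{lemma}\label{lem:four}
Let $F:\X_0\to\Y_0$ be continuous and $\mathrm{SO}^+(1,3)$ equivariant. Let $e(a,b,c)$ be minus the coefficient of $w^2$ in $F(x(a,b,c))$. Then, for all $t_1,\dots,t_4\in\R^2$,
\begin{equation}\label{eq:four}
e(t_2,t_3,t_4)+e(t_1,t_4,t_3)+e(t_4,t_1,t_2)+e(t_3,t_2,t_1)=0 .
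\end{equation}
\end{lemma}

\begin{proof}
Put $U=\sum_jt_jm_j$, $q_d=\prod_{j>1}(w-dz_j)$ and $x_d=(q_d,\,d^5P_\circ(w/d),\,d^4U(w/d))$. The residue of $F(x_d)\,dw/q_d$ at the root $\zeta_i=dz_i$ equals the residue of $F(x_d^{\zeta_i})\,dw/q_d$ at $\infty$. This is minus the coefficient of $w^2$ in $F(x_d^{\zeta_i})$. The four residues sum to zero. By \eqref{eq:rescale}, \eqref{eq:lead} and Lemma~\ref{lem:tri}, $x_d^{\zeta_i}\to x(t_{\sigma_i(2)},t_{\sigma_i(3)},t_{\sigma_i(4)})$ as $d\to0$. Continuity of $F$ gives \eqref{eq:four}.
\end{proof}

Setting $t_1=0$ gives $e(a,b,c)=-e(0,c,b)-e(c,0,a)-e(b,a,0)$. With $c_1=(1,0)$, the difference
\[
D(a,b)=e(a,b,c_1)-e(a,b,0)
\]
is therefore a function of $a$ plus a function of $b$. Define
\[
R_NF(s)=\operatorname{Im}D\big(0,\,s+(2,2)\big),\qquad s\in\Gamma_N .
\]
For adjacent $b,b'\in\Gamma_N+(2,2)$, we have $D(0,b')-D(0,b)=D(b,b')-D(b,b)$. By \eqref{eq:norm}, the right side involves four values of $F$ in a compact set independent of $N$. This proves (G1).

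\subsubsection{Solutions of the Equation and Their Limits}

Fix $N$ and $\psi\in\mathcal L_N$ with $\|\psi\|\le1$ and $\psi(0)=0$. Put $h(\pm(s+(2,2)))=\psi(s)$ for $s\in\Gamma_N$, and $h=0$ on the closed unit disc. These data are $1$-Lipschitz. Extend them to a bounded, even, $1$-Lipschitz function $h$ on $\R^2$. Let
\[
\beta(c)=\min(|c|,1),\qquad A(b,c)=h(b)\beta(c)-h(c)\beta(b),\qquad e_*(a,b,c)=\mathrm i\,\big(A(b,c)-A(a,c)\big).
\]
Since $A$ is antisymmetric, $e_*$ solves \eqref{eq:four}. It is bounded, and $|e_*|\le|b-a|+|c|$. If an equivariant $F$ has $e=e_*$, then $D(0,b)=\mathrm i\,h(b)$ and $R_NF=\psi$. The rest of the proof constructs such an $F$.

For every input, $p_{[5]}/|w|^2$ is a real cubic form and $u_{[4]}/|w|^2$ is an $\R^2$-valued quadratic form. If $p_{[5]}$ is near $p_\circ$, it factors as $\lambda|w|^2l_2l_3l_4$, with $\lambda$ near $1$ and unit linear forms $l_j$ near those of the reference triangle. These depend continuously on $p_{[5]}$. We can then write uniquely
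\[
u_{[4]}=|w|^2(a\,l_3l_4+b\,l_2l_4+c\,l_2l_3).
\]
Take a neighborhood of $p_\circ$ on which \eqref{eq:norm} holds with its constants worsened by at most a factor of two, and on which the $l_j$ still satisfy a positive linear relation. Let $\theta$ be a continuous function with values in $[0,1]$, compactly supported in this neighborhood, with $\theta(p_\circ)=1$. Define
\[
f_*(x)=\theta(p_{[5]})\,e_*(a,b,c),\qquad x\in\Sigma,
\]
with $f_*=0$ where $\theta=0$. This function is bounded and continuous. It vanishes whenever $p_{[5]}$ is divisible by the square of a real linear form. For an absolute constant $C$,
\begin{equation}\label{eq:growth}
|f_*(x)|\le C\,|u_{[4]}| .
\end{equation}

Let $\Sigma_0\subset\Sigma$ be the set where $q=w^3$. Let $\Sigma_1\subset\Sigma$ be the set where $q$ has a root of multiplicity exactly two at which $p$ vanishes to order at least four. Their union is closed. For $x\in\Sigma_1$, let $x'$ be its normal form at the finite simple root. The map $x\mapsto x'$ is a continuous involution of $\Sigma_1$.

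\begin{lemma}\label{lem:lim}
Let $x_k\in\Sigma$ converge to $x\in\Sigma_0$.
\begin{enumerate}
\item[(i)] If each $q_k$ has four distinct roots and the four normal forms $x_k^{\zeta_i}$ converge to points $x^i$, then $\sum_if_*(x^i)=0$.
\item[(ii)] If $x_k\in\Sigma_1$ and $x_k'$ is bounded, then $f_*(x)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_1=\infty$, and list the finite roots $\zeta_2,\zeta_3,\zeta_4$ of $q_k$ with multiplicity. Their diameter $d=d_k$ tends to zero. Passing to a subsequence, assume that the points $z_i=\zeta_i/d$ converge. Put
\[
P_k(w)=d^{-5}p_k(dw),\qquad U_k(w)=d^{-4}u_k(dw).
\]
The terms of $P_k$ of degree above five tend to zero, and its part of degree five tends to $p_{[5]}$.

\emph{Case 1: the limit triangle is non-degenerate.} This occurs only in (i). Let $\sigma_{i,k}$ be the involutions of the $k$th triangle. By \eqref{eq:rescale}, the terms of $\sigma_{i,k}^*P_k$ of degree above five tend to zero, and the part of degree five tends to $p^i_{[5]}$.

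Consider the linear map that sends $P\in\Hh_4$ to the terms of degree at least five in the four polynomials $\sigma_{i,k}^*P$. These maps converge as $k\to\infty$. Their limit is injective by Lemma~\ref{lem:tri} and \eqref{eq:lead}. Hence $P_k$ converges. Its limit vanishes to order three at all four points, so it equals $\lambda P_\circ$ for the limit triangle and some $\lambda\in\R$. The same argument with terms of degree at least four gives $U_k\to\sum_jt_jm_j$ with $t_j\in\R^2$.

All four $p^i_{[5]}$ therefore equal $\lambda(P_\circ)_{[5]}$. If $\theta$ vanishes there, we are done. Otherwise, relabel the finite roots so that the forms $l_j$ of the limit triangle agree up to sign with those in the definition of $f_*$. Both triples satisfy a positive linear relation, so the three signs are equal. By \eqref{eq:lead}, the coordinates $(a,b,c)$ of $x^i$ are $(t_{\sigma_i(2)},t_{\sigma_i(3)},t_{\sigma_i(4)})/(2\varrho)$. The claim follows because $e_*$ solves \eqref{eq:four}.

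\emph{Case 2: the limit points are collinear, two of them possibly equal.} Let $\tau_i\le1$ be the product of the distances from $z_i$ to the other two finite points. Then $|q_k'(\zeta_i)|=d^2\tau_i$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:jets}
|\nabla^jP_k(z_i)|\le C\,d^{3-j}\tau_i^{4-j},\qquad 0\le j\le3,\quad i=2,3,4 .
\end{equation}
At the double root in (ii), this holds by the definition of $\Sigma_1$.

After relabeling, choose Cartesian coordinates $(\xi,\eta)$, depending on $k$, in which
\[
z_2=(0,0),\qquad z_3=(1,0),\qquad z_4=(\mu_k,\epsilon_k),\qquad \tfrac12\le\mu_k\le1 .
\]
Then $\epsilon_k\to0$. We may assume that $\mu_k\to\mu$ and that the coordinate changes converge. In these coordinates the terms of $P_k$ of degree above five still tend to zero, and the part of degree five tends to a rotation of $p_{[5]}$.

By \eqref{eq:jets} at $z_2$, the terms of degree at most three are bounded. The bound on third derivatives at $z_3$ then bounds every coefficient of degree four except the coefficient $M_k$ of $\eta^4$. The bound on $\partial_\eta^3P_k(z_4)$ gives $M_k\epsilon_k=O(1)$. Along a subsequence, $P_k-M_k\eta^4$ thus converges to a polynomial $Q$ of degree at most five.

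The derivatives of $M_k\eta^4$ of order at most three vanish at $z_2$ and $z_3$. Those of order at most two tend to zero at $z_4$. By \eqref{eq:jets}, $Q$ vanishes to order three at $(0,0)$, $(1,0)$ and $(\mu,0)$. If $\mu=1$, then $\tau_3\to0$, and $Q$ vanishes to order four at $(1,0)$.

In either case $Q(\xi,0)$ has at least six zeros and $\partial_\eta Q(\xi,0)$ has at least five, counted with multiplicity. Their degrees are at most five and four, so both vanish. Thus $\eta^2$ divides $Q$, and hence $Q_{[5]}$. This gives $f_*(x)=0$. In (i), each sequence $x_k^{\zeta_i}$ has the same cubic and the same four normal forms as $x_k$, so the argument gives $f_*(x^i)=0$ for every $i$.
\end{proof}

We next modify $f_*$ away from $\Sigma_0$ to handle the other ways in which roots can collide.

\begin{lemma}\label{lem:f}
There is a bounded continuous $f:\Sigma\to\CC$ with the following properties.
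\begin{enumerate}
\item[(f1)] $f=f_*$ on $\Sigma_0$, and $f(x)+f(x')=0$ on $\Sigma_1$.
\item[(f2)] $f(x_k)\to0$ if $|x_k|\to\infty$ and $q_k\to q\ne w^3$.
\item[(f3)] Suppose that each $q_k$ has four distinct roots, that the four normal forms $x_k^{\zeta_i}$ converge, and that their limit cubic has a multiple root. Then $\sum_if(x_k^{\zeta_i})\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d(x)$ be the diameter of the set of finite roots, and put $f_0(x)=\exp(-d(x)|x|)f_*(x)$. Set $f=f_*$ on $\Sigma_0$ and
\[
f(x)=\frac{|x'|^2f_0(x)-|x|^2f_0(x')}{|x|^2+|x'|^2}\quad\text{on }\Sigma_1 .
\]
This function is bounded and satisfies (f1).

To check continuity, let $x_k\in\Sigma_1$ tend to $x\in\Sigma_0$. Along a subsequence, either $|x_k'|\to\infty$ or $x_k'$ converges. In the first case the formula gives $f(x_k)\to f_*(x)$. In the second, Lemma~\ref{lem:lim}(ii) applies to both $x_k$ and $x_k'$, so $f(x_k)\to0=f_*(x)$.

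If $x_k\in\Sigma_1$ is as in (f2), then $x_k'$ differs from $x_k$ by a convergent sequence of M\"obius maps. So $|x_k'|\to\infty$ as well, and $f(x_k)\to0$.

Write $\Sigma=\CC^2\times Z$ with $Z=\Hh_4\times\Hh_3^2$, and let $Z\cup\{\infty\}$ be the one-point compactification. In the metrizable space $(\CC^2\times(Z\cup\{\infty\}))\setminus\{(0,\infty)\}$, the union of $\Sigma_0\cup\Sigma_1$ with the points at infinity is closed. Setting $f=0$ at infinity makes $f$ continuous on this union. Tietze's theorem gives a bounded continuous extension, which satisfies (f2).

For (f3), we may replace $x_k$ by $x_k^{\zeta_1}$. Let $x^i$ be the limits of the normal forms. If the limit cubic is $w^3$, use Lemma~\ref{lem:lim}(i). Otherwise, label the roots along a subsequence so that $\zeta_3$ and $\zeta_4$ merge. By \eqref{eq:taylor} at $\zeta_3$, we have $x^1\in\Sigma_1$, and $x^2=(x^1)'$. The normal forms of $x_k^{\zeta_3}$ at $\zeta_1,\dots,\zeta_4$ are $x_k^{\zeta_3},x_k^{\zeta_4},x_k^{\zeta_1},x_k^{\zeta_2}$. The same argument therefore gives $x^3\in\Sigma_1$ and $x^4=(x^3)'$. Now (f1) gives $\sum_if(x^i)=0$.
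\end{proof}

\subsubsection{The Equivariant Map and Property (G2)}

We define $F:\X_0\to\Y_0$ by specifying the differential $F(x)\,dw/q$. It will have at most simple poles, all at roots of $q$, so it is determined by any list of residues with sum zero.
\begin{itemize}
\item If $q$ has four distinct roots, the residue at $\zeta_i$ is
\[
\alpha_i=f(x^{\zeta_i})-\omega_i\sum_jf(x^{\zeta_j}),\qquad \omega_i=\frac{|x^{\zeta_i}|^2}{\sum_j|x^{\zeta_j}|^2}.
\]
\item If $q\ne0$ has exactly one multiple root, the residue at each simple root $\zeta$ is $f(x^\zeta)$. The residue at the multiple root makes the sum zero.
\item If $q$ has two double roots or $q=0$, then $F(x)=0$.
\end{itemize}
This map is $\mathrm{SO}^+(1,3)$ equivariant, and $F(x)=-f_*(x)w^2$ on $\Sigma_0$. In particular, it has $e=e_*$.

\begin{lemma}\label{lem:cont}
The map $F$ is continuous on $\X_0$.
\end{lemma}

\begin{proof}
Inputs with four distinct roots form a dense open set, on which $F$ is continuous. By density, it suffices to take a sequence $x_k$ in this set that converges to a point $x$ outside it, and to show that $F(x_k)\to F(x)$ along a subsequence.

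We may assume that $q_k/|q_k|$ converges and, after a rotation, that its limit has no root at $\infty$. We may also assume that the roots $\zeta_i$ and the bounded residues $\alpha_i$ converge. If $c_k$ is the leading coefficient of $q_k$, then
\[
F(x_k)=c_k\sum_i\alpha_i\prod_{j\ne i}(w-\zeta_j).
\]
For $q=0$ this tends to zero. For $q\ne0$, the limit differential has at most simple poles, and the residues of merging roots add. Two cases remain.

\emph{One multiple root.} We must show that $\alpha_i\to f(x^\zeta)$ whenever $\zeta_i$ tends to a simple root $\zeta$. We have $x_k^{\zeta_i}\to x^\zeta$. Along a subsequence, either another normal form tends to infinity, so that $\omega_i\to0$, or all four converge, so that (f3) applies. Either way, $\alpha_i\to f(x^\zeta)$.

\emph{Two double roots.} Say that $\zeta_1,\zeta_2$ merge and $\zeta_3,\zeta_4$ merge. We claim that $f(x_k^{\zeta_1})+f(x_k^{\zeta_2})\to0$. The same then holds for the other pair. So $\alpha_1+\alpha_2\to0$ and $\alpha_3+\alpha_4\to0$, as required.

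To prove the claim, change the coordinate so that $\zeta_1,\zeta_2\to0$ and $\zeta_3,\zeta_4\to\infty$. Put $\tilde x_k=a_{\zeta_1}^*x_k$. Since $q_k'(\zeta_1)\to0$, \eqref{eq:frame} gives $\tilde q_k\to z+\frac12q''(0)z^2$, where $q''(0)\ne0$. This limit has a double root at $\infty$ and two simple roots, corresponding to $\zeta_1$ and $\zeta_2$. Hence $x_k^{\zeta_1}$ and $x_k^{\zeta_2}$ are obtained from $\tilde x_k$ by convergent sequences of M\"obius maps.

If $|\tilde x_k|\to\infty$, then (f2) proves the claim. Otherwise, assume that $\tilde x_k$ converges. The terms of degree above four in $\tilde p_k=p_k(\zeta_1+q_k'(\zeta_1)z)/|q_k'(\zeta_1)|^4$ tend to zero, so its limit vanishes to order at least four at $\infty$. The limits of $x_k^{\zeta_1}$ and $x_k^{\zeta_2}$ therefore lie in $\Sigma_1$ and are exchanged by its involution. Now (f1) proves the claim.
\end{proof}

It remains to obtain a bound independent of $N$ and $\psi$. By Fact~\ref{f:kn}, $\nu(x)=\inf_g|gx|^2$ is a continuous invariant. Let $\mathcal N$ be its zero set. It contains every $x(a,b,c)$, since pullback by $w\mapsto dw$ drives this point to $0$ as $d\to0$.

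\begin{lemma}\label{lem:bound}
There is an absolute constant $C$ such that $|F(x)|\le C|x|$ for all $x\in\mathcal N$.
\end{lemma}

\begin{proof}
By Fact~\ref{f:kn}, $x$ is driven to $0$ by a one-parameter group conjugate to $w\mapsto\exp(\lambda t)w$ for some $\lambda\in\CC$. Examining its action on monomials gives a point of the sphere at which $q$ vanishes to order at least three and $u$ to order at least four. Rotate this point to $0$, which preserves norms. Then $q=cw^3+c'w^4$.

If $c=0$, then $F(x)=0$. Otherwise, let $\zeta$ be the simple root. The map $\gamma_\zeta$ fixes $0$, has derivative $1/c$ there, and takes $x$ to $x^\zeta\in\Sigma_0$. The transformation rules give
\[
F(x)=-c\,f_*(x^\zeta)\,w^2,\qquad |u^\zeta_{[4]}|=|u_{[4]}|/|c| .
\]
The bound follows from \eqref{eq:growth}.
\end{proof}

Average $F$ over the group $\{\pm I,\pm\kappa\}$ to obtain a continuous $\OO(1,3)$ equivariant map $\bar F$. It still satisfies the bound of Lemma~\ref{lem:bound}. The reflection sends $x(a,b,c)$ to $x(b,a,c)$ and conjugates the coefficients of the output. The element $-I$ sends $x(a,b,c)$ to $x(-a,-b,-c)$. Since
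\[
\overline{e_*(b,a,c)}=e_*(a,b,c)=e_*(-a,-b,-c),
\]
the map $\bar F$ also has $e=e_*$.

Finally, let $\K$ be compact and put $F_j=\max(1-j\nu,0)\,\bar F$. This map is continuous and $\OO(1,3)$ equivariant. It agrees with $\bar F$ on $\mathcal N$, so $R_NF_j=\psi$. The compact sets $\K\cap\{\nu\le1/j\}$ decrease to $\K\cap\mathcal N$. Hence, for sufficiently large $j$,
\[
\|F_j\|_\K\le C\max_{x\in\K}|x|+1 .
\]
The right side is independent of $N$ and $\psi$. This proves (G2), and Lemma~\ref{lem:crit} gives Theorem~\ref{thm:lor}. \qed

\end{document}
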